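# MEMORY, NOT MIXING TIME, SETS THE CRITICAL VALUE OF THE CHI-SQUARE TEST FROM DEPENDENT SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Causal discovery from time series often applies Pearson's test to a single trajectory. When the test conditions on the parents of the response, its chi-square limit is known to hold for each fixed, rapidly mixing process. We ask how large the critical value must be if the process may mix arbitrarily slowly. Under unrestricted feedback no finite value works. We show that finite memory suffices, and we find the sharp answer. For $r$-row tables in $|\mathcal U|$ strata, the worst-case critical value over all $k$-state Markov systems and all trajectory lengths is $(2+o(1))|\mathcal U|(r-1)\log\log k$. Requiring fitted counts of at least $m=o(k^2)$ replaces $k$ by $k^2/m$ in this formula. The ordinary chi-square quantile is recovered if and only if $m/k^2\to\infty$. For a feedback loop with $w$ states driven by an arbitrary exogenous process, the critical value is $(2+o(1))|\mathcal U|(r-1)\log w$, and the count threshold is $2^{\Theta(w)}$. The proofs rest on two variation inequalities that do not depend on the time horizon.

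## 1 INTRODUCTION

Constraint-based algorithms decide whether an edge $X_{t-\delta}\to Y_t$ is present by testing a conditional independence. PCMCI (Runge et al., 2019) conditions on the parents of both endpoints. Anonymous (2027) shows that the parents of $Y_t$ are enough for Pearson's statistic to have its usual limit, and builds the PC-OP algorithm on this fact. That theorem allows past responses to influence which row of the table is sampled next. It uses mixing to make the row frequencies converge to constants, a step that its Remark G.2 calls essential to the argument.

An analyst rarely knows the mixing time, but can always see the table. This raises two questions. How much can slow mixing inflate the null distribution? And do large observed counts certify the chi-square approximation, as in Cochran's (1954) rule for IID data?

The obstacle is optional stopping. Feedback can stop sampling a row just when that row looks unusual, and the law of the iterated logarithm guarantees that such a moment arrives. Slow mixing seems to make this easier, since a few states can generate arbitrarily long time scales. We show that the damage is nevertheless limited by the number of states.

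Our contributions are as follows:

- We prove that one finite critical value is valid for all systems with a given memory, at all trajectory lengths. We determine its growth, including the leading constant.
- For time-homogeneous systems with $k$ states, we show that the ordinary critical value is recovered exactly when the fitted counts are much larger than $k^2$.
- We allow arbitrary exogenous drivers, so that only the states of the feedback loop are counted. This uses a $3/2$-variation inequality for martingales of bounded width.

## 2 RELATED WORK

Chi-square limits for a fixed ergodic chain go back to Anderson & Goodman (1957). Tavaré & Altham (1983) describe the corrections needed for general serially dependent tables. For adaptive designs, normal approximations require some form of stability of the conditional variance (Hall & Heyde, 1980; Lai & Wei, 1982); see Bibaut & Kallus (2024) for a review. The recent time-series test of Shi & Shah (2026) also assumes variance stabilization. Our counts may remain random over many orders of magnitude.

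Time-uniform bounds need no stability, but their thresholds grow like $\log\log n$ (Darling & Erdős, 1956; Howard et al., 2021). We use their geometric-grid argument for moderate counts. Mixing-free guarantees for Markov chains are known for prediction (Han et al., 2023) and estimation (Bensimon et al., 2026). These bound a risk and do not give null distributions.

The closest ideas come from finite-memory inference. Hellman & Cover (1970) showed that the long-run behavior of a $k$-state automaton is insensitive to a coin bias much smaller than $1/k$. Our Lemma D.1 is a finite-horizon, complex-valued relative of that fact. For time-varying programs of width $w$ and length $n$, the known sensitivity bounds have the form $(\log n)^{O(w)}$ (Brody & Verbin, 2010; Steinberger, 2013; Chattopadhyay et al., 2018). We borrow induction on the width from that literature. Our Lemma C.1 uses a different measure of variation and has no dependence on $n$, which is what a uniform critical value requires.

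## 3 CONDITIONAL INDEPENDENCE TESTING WITHOUT MIXING

Let $U_t\in\mathcal U$ encode the conditioning variables, and let $X_{t-\delta}\in[r]$ and $Y_t\in[c]$, where $r,c\ge2$. We call $A_t=(X_{t-\delta},U_t)$ the *row* sampled at time $t$. Under the null, $Y_t$ given the past has a law $q^u$ that depends only on the stratum $u=U_t$. We assume that all entries of $q^u$ are positive.

Write $N_{ab}$, $N_a$ and $N_u$ for the cell, row and stratum counts up to time $n$. Let $\widehat q^{\,u}$ be the empirical response law in stratum $u$. With the convention $0/0=0$, the statistic is

$$\chi_n^2=\sum_{u}\sum_{a\in u}\sum_b\frac{(N_{ab}-N_a\widehat q^{\,u}_b)^2}{N_a\widehat q^{\,u}_b}.$$

Put $D=|\mathcal U|(r-1)$ and $\nu=D(c-1)$. Let $\mathcal E_m$ be the observable event that every fitted count $N_a\widehat q^{\,u}_b$ is at least $m$. The choice $m=0$ imposes no restriction.

Two examples show the difference between slow mixing and memory.

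**Example 1 (slow mixing, little memory).** Let $Y$ be a binary chain that flips with probability $\epsilon$. Let the binary variable $X_t$ depend in any time-homogeneous way on $(X_{t-1},Y_{t-1})$. We test $X_{t-1}\perp\!\!\!\perp Y_t\mid Y_{t-1}$. The mixing time may be much larger than $n$, and the row frequencies need not concentrate. But there are only four states, so Theorem 3.1 gives calibration whenever the fitted counts are large.

**Example 2 (memory).** Take one stratum, two rows and fair $\pm1$ responses. Sample row 1 until the sum of its responses reaches $\pm\ell$, and sample row 2 thereafter. This needs $2\ell$ states. As $n\to\infty$ and then $\ell\to\infty$, the statistic converges to $1/\tau$, where $\tau$ is the exit time of Brownian motion from $(-1,1)$. The limit has mean greater than one, so it is not $\chi_1^2$, although all counts are at least of order $\ell^2$.

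We now define the two models. In a *system* with state $Z_t$, the row $A_t$ is a function of $Z_{t-1}$. The pair $(Y_t,Z_t)$ is then drawn from a kernel that depends on the past only through $Z_{t-1}$ and satisfies the null. The initial law is arbitrary, and the state need not be observed.

- An **autonomous system with $k$ states** uses the same row function and kernel at all times.
- A **driven system of width $w$** has $w$ states. Its row function and kernel may depend arbitrarily on time and on a random environment, conditionally on which the description above holds. The laws $q^u$ remain fixed.

Define $\eta_m=k\,m^{-1/2}$ in the autonomous case and $\eta_m=25^w m^{-1/6}$ in the driven case.

**Theorem 3.1 (Calibration from observed counts).** *There are $C,\gamma>0$, depending only on $r,c,|\mathcal U|$, such that for every system, all $n,m\ge1$ and all $x$,*

$$\mathbb P(\chi_n^2>x,\ \mathcal E_m)\le \mathbb P(\chi^2_\nu>x)+C\eta_m^\gamma,\qquad \mathbb P(\chi_n^2\le x,\ \mathcal E_m)\le \mathbb P(\chi^2_\nu\le x)+C\eta_m^\gamma .$$

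*In particular, the Kolmogorov distance between $\chi_n^2$ and $\chi^2_\nu$ is at most $C\eta_m^\gamma+\mathbb P(\mathcal E_m^c)$.*

For the main result, fix the table dimensions, a level $\alpha\in(0,1)$ and a number $q_0\in(0,1/c]$. Define

$$x_{\rm aut}(k,m)=\inf\Big\{x:\ \sup\,\mathbb P(\chi_n^2>x,\ \mathcal E_m)\le\alpha\Big\}.$$

The supremum is over all $n$ and all autonomous systems with at most $k$ states and $\min_{u,b}q_b^u\ge q_0$. Define $x_{\rm drv}(w,m)$ likewise for driven systems. Let $x_\alpha$ be the upper $\alpha$-quantile of $\chi^2_\nu$.

**Theorem 3.2 (Worst-case critical values).** *Let $k\to\infty$, with $m=m(k)\ge0$.*

1. *If $m/k^2\to\infty$, then $x_{\rm aut}(k,m)\to x_\alpha$.*
2. *If $m=O(k^2)$, then $\liminf x_{\rm aut}(k,m)>x_\alpha$.*
3. *If $m/k^2\to0$, then $x_{\rm aut}(k,m)=(2D+o(1))\log\log\dfrac{k^2}{m+1}$.*

*Let $w\to\infty$, with $m=m(w)\ge0$.*

4. *If $m\ge2^{28w}$, then $x_{\rm drv}(w,m)\to x_\alpha$.*
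5. *If $m\le2^{w/4}$, then $x_{\rm drv}(w,m)=(2D+o(1))\log w$.*

By monotonicity, $x_{\rm aut}(k,0)$ and $x_{\rm drv}(w,0)$ are finite for every $k$ and $w$.

### 3.1 PROOF SKETCH

We replace the centered response sum of one row by a Gaussian with the same random count. In the joint Fourier–Laplace transform of sums and counts, the error is controlled by how much the system's forecast of the remaining terms varies along the trajectory.

In an autonomous system, this variation telescopes between successive visits to each state, so its total is $O(k)$. In a driven system, we run an independent copy alongside the original. Until the two meet, the original avoids the copy's state and so has smaller width. Induction then bounds the $3/2$-variation.

The errors decay geometrically in the dyadic scale of the count, so they can be summed without reference to $n$. It follows that an autonomous system can exploit only the scales between $m$ and about $k^2$. There are of order $\log(k^2/m)$ such scales, and the most extreme of them contributes $2\log\log(k^2/m)$ to a row. One row in each stratum serves as the baseline, which gives the factor $D$.

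## 4 CONSEQUENCES FOR TIME-SERIES CAUSAL DISCOVERY

Consider a time-homogeneous structural model with $s$ series, at most $v$ values per variable, maximal lag $L$ and no contemporaneous edges. Let $U_t$ be any fixed set of variables at lags $1,\dots,L$ that contains the parents of $Y_t$. This covers both the one-parent-set test and, with $L$ enlarged, the two-parent-set test.

The last $L$ time slices form an autonomous system with $k\le v^{sL}$. For fixed table dimensions and $q_0$, the critical value needed to protect against every mixing time is therefore at most $(2D+o(1))\log(sL\log v)$.

Often a much smaller state suffices. Let $\mathcal L$ be the set of series on directed paths from $Y$ to a series appearing in $(X_{t-\delta},U_t)$, endpoints included. Take the trajectories of the non-descendants of $Y$ as the environment. Every parent of a series in $\mathcal L$ belongs to $\mathcal L$ or to the environment. The last $L$ values of $\mathcal L$ thus form a driven system with $w\le v^{L|\mathcal L|}$.

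For example, if the only feedback is a first-order self-loop on $Y$, then $w=c$. The upstream series may then be arbitrarily numerous, nonstationary and non-mixing, provided they are independent of the loop's innovations.

## 5 CONCLUSIONS

For the parent-conditioned chi-square test, the worst-case null behavior is governed by the memory of the feedback and by the observed counts. The constants in Theorem 3.1 are not optimized and do not give a numerical rule of thumb. The base of the exponential threshold for driven systems remains undetermined. As in Anonymous (2027), the conditioning set is fixed in advance.

## A PROOFS

Appendices B–E prove Theorem 3.1. Appendices F and G prove the upper and lower bounds in Theorem 3.2. Constants $C$ depend only on $r,c,|\mathcal U|$ and may change from line to line. For upper bounds we condition on the environment and on $Z_0$, and average at the end. We write $\mathbb E_t$ for expectation given the history up to time $t$.

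Besides textbook results, we use the following case of Burkholder (1984). If $(d_i)$ are real martingale differences and $(e_i)$ are predictable with $|e_i|\le1$, then

$$\Big\|\sum e_id_i\Big\|_{3/2}\le2\,\Big\|\sum d_i\Big\|_{3/2}.\tag{1}$$

## B SETUP AND STATISTIC

Put $d=c-1$. Choose $\xi^u:[c]\to\mathbb R^d$ whose coordinates form an orthonormal basis of the mean-zero functions in $L^2(q^u)$. Set

$$\xi_t=\xi^{U_t}(Y_t),\qquad M_a=\sum_{t\le n}\mathbb 1\{A_t=a\}\xi_t,\qquad T_a=M_a/\sqrt{N_a}.$$

Given the past, $\xi_t$ has mean zero and identity covariance. In a row $a$ of stratum $u$, it satisfies $|\xi_t|\le B_a:=(\min_bq^u_b)^{-1/2}$. Parseval's identity gives $|T_a|^2=\sum_b(N_{ab}-N_aq^u_b)^2/(N_aq^u_b)$, and

$$P_u:=\frac{|\sum_{a\in u}M_a|^2}{N_u}=N_u\sum_b\frac{(\widehat q^{\,u}_b-q^u_b)^2}{q^u_b},\tag{2}$$

$$Q_u:=\sum_{a\in u}|T_a|^2-P_u=\min_{\mu}\sum_{a\in u}|T_a-\sqrt{N_a}\,\mu|^2=\sum_{a\in u}\sum_b\frac{(N_{ab}-N_a\widehat q^{\,u}_b)^2}{N_aq^u_b}.\tag{3}$$

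This is the projection identity of Anonymous (2027, Lemma D.7).

## C MARTINGALES OF BOUNDED WIDTH

**Lemma C.1 (Variation inequality).** *Let $(Z_t)_{t\le n}$ be a finite, possibly time-inhomogeneous Markov chain with deterministic $Z_0$. Let $V_t=v_t(Z_t)$ be a real martingale. Let $\mathcal Z_1,\dots,\mathcal Z_n$ be deterministic sets of at most $w$ states, with $\mathcal Z_n=\emptyset$, and put $\zeta=\min\{t\ge1:Z_t\notin\mathcal Z_t\}$. Then*

$$\mathbb E\sum_{t\le\zeta}|V_t-V_{t-1}|^{3/2}\le125^w\,\mathbb E|V_\zeta-V_0|^{3/2}.$$

*Proof.* Write $p=3/2$ and assume $V_0=0$. We induct on $w$. If $w=0$, then $\zeta=1$ and there is nothing to prove.

Set $\sigma_0=0$. If $\sigma_j<\zeta$, start a conditionally independent copy $Z'$ from $Z_{\sigma_j}$ at time $\sigma_j$, and put $V'_t=v_t(Z'_t)$. Let $\sigma_{j+1}$ be the first $t>\sigma_j$ at which $Z_t=Z_t'$ or one of the two chains lies outside $\mathcal Z_t$. Let $I_j$ indicate that the latter occurs at $\sigma_{j+1}$. These epochs partition $(0,\zeta]$. Let $\mathcal G_j$ contain the histories of $Z$ and all copies up to $\sigma_j$. Sums below run over epochs with $\sigma_j<\zeta$.

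*Reducing the width.* Condition on $\mathcal G_j$ and on the entire path of the current copy. The epoch then ends when $Z$ leaves the sets $\mathcal Z_t\setminus\{Z'_t\}$, which we replace by $\emptyset$ from the copy's exit time onward. These sets have at most $w-1$ elements. By induction,

$$\mathbb E\Big[\sum_{\sigma_j<t\le\sigma_{j+1}}|\Delta V_t|^p\,\Big|\,\mathcal G_j\Big]\le125^{w-1}\,\mathbb E\big[|V_{\sigma_{j+1}}-V_{\sigma_j}|^p\mid\mathcal G_j\big].\tag{4}$$

*Comparing with the copy.* Now condition only on $\mathcal G_j$, and at each step reveal $Z_t$ before $Z'_t$. The alternating sequence $\Delta V_t,-\Delta V'_t$, stopped at the end of the epoch, consists of martingale differences. Its sum is $V_{\sigma_{j+1}}-V'_{\sigma_{j+1}}$, which vanishes when $I_j=0$. Apply (1) with multipliers $1,0,1,0,\dots$, and then use the symmetry of the two chains:

$$\mathbb E\big[|V_{\sigma_{j+1}}-V_{\sigma_j}|^p\mid\mathcal G_j\big]\le2^p\,\mathbb E\big[|V_{\sigma_{j+1}}-V'_{\sigma_{j+1}}|^pI_j\mid\mathcal G_j\big]\le4^p\,\mathbb E\big[|V_{\sigma_{j+1}}|^pI_j\mid\mathcal G_j\big].\tag{5}$$

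*Counting exits.* Symmetry also gives $\mathbb E[I_j\mid\mathcal G_j]\le2\,\mathbb P(\sigma_{j+1}=\zeta\mid\mathcal G_j)$. Since only one epoch ends at $\zeta$, we have $\mathbb E[\sum_{i\ge j}I_i\mid\mathcal G_j]\le2$. Apply this after the first epoch that ends with $|V|>x$:

$$\mathbb E\sum_jI_j\mathbb 1\{|V_{\sigma_{j+1}}|>x\}\le3\,\mathbb P\Big(\max_{t\le\zeta}|V_t|>x\Big).$$

Integrating against $px^{p-1}dx$ and using Doob's inequality gives $\mathbb E\sum_jI_j|V_{\sigma_{j+1}}|^p\le3\cdot3^p\,\mathbb E|V_\zeta|^p$. Combine this with (4) and (5), and note that $3\cdot12^{3/2}<125$. □

## D REPLACING ONE ROW BY A GAUSSIAN

For each row take $\theta_a\in\mathbb R^d$ and $\lambda_a\in\mathbb C$, with either $\operatorname{Re}\lambda_a>0$ or $(\theta_a,\lambda_a)=(0,0)$. Let $\kappa\ge1$ be the least number such that $|\lambda_a|+|\theta_a|^2\le\kappa\operatorname{Re}\lambda_a$ for all $a$. Define

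$$\Phi=\mathbb E\exp\sum_a(i\theta_a\cdot M_a-\lambda_aN_a).$$

Fix a row $a_*$. Let $\Phi'$ be the same expectation with $i\theta_{a_*}\cdot M_{a_*}$ replaced by $-|\theta_{a_*}|^2N_{a_*}/2$.

Thus $\Phi=\mathbb E\prod_tg_t$ and $\Phi'=\mathbb E\prod_tg_t'$. Here $g_t=\exp(i\theta_{A_t}\cdot\xi_t-\lambda_{A_t})$, and $g'_t=g_t$ except that $g'_t=\exp(-|\theta_{a_*}|^2/2-\lambda_{a_*})$ when $A_t=a_*$. Put

$$\rho_t=e^{-\operatorname{Re}\lambda_{A_t}},\qquad R_t=\prod_{s\le t}\rho_s,\qquad V_t=v_t(Z_t)=\mathbb E_t\prod_{t<s\le n}g'_s.$$

Then $\rho_t$ is predictable, $|g_t|,|g'_t|\le\rho_t$ and $|V_t|\le1$. We repeatedly use $\sum_tR_{t-1}(1-\rho_t)\le1$.

For $\rho=e^{-\operatorname{Re}\lambda}<1$ we have $|1-e^{-\lambda}|\le|\lambda|(1-\rho)/\operatorname{Re}\lambda$ and $\rho\le(1-\rho)/\operatorname{Re}\lambda$. Together with the first two moments of $\xi_t$, these give

$$\rho_t|\theta_{A_t}|^2\le\kappa(1-\rho_t),\qquad|1-\mathbb E_{t-1}g'_t|\le\kappa(1-\rho_t),\qquad\mathbb E_{t-1}|g'_t-e^{-\lambda_{A_t}}|^2\le\rho_t^2|\theta_{A_t}|^2.\tag{6}$$

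**Lemma D.1 (Autonomous variation).** *In an autonomous system, $\sum_t\mathbb E[R_t|\Delta V_t|]\le2\kappa k$.*

*Proof.* Define $\bar v_t$ like $v_t$, with $\rho_s$ in place of $g'_s$. By time homogeneity, $v_t(z)$ and $v_{t+1}(z)$ are expectations of products that start from $z$ and differ only by one final factor. The second bound in (6) therefore gives

$$|v_s(z)-v_t(z)|\le\kappa\,(\bar v_s(z)-\bar v_t(z))\qquad(s\ge t).$$

Work on $\{Z_t=z\}$, with $t<n$. Let $\tau$ be the next visit to $z$, or $n$ if there is none. Put $\Pi=\prod_{t+1<s\le\tau}g'_s$ and $\bar\Pi=\prod_{t+1<s\le\tau}\rho_s$. Since $v_n=\bar v_n=1$ at every state,

$$V_{t+1}=\mathbb E_{t+1}[\Pi\,v_\tau(z)],\qquad\bar v_t(z)=\rho_{t+1}\mathbb E_t[\bar\Pi\,\bar v_\tau(z)].$$

In particular,

$$\Delta V_{t+1}=v_t(z)\,\mathbb E_{t+1}[\Pi-1]+\mathbb E_{t+1}[\Pi\,(v_\tau(z)-v_t(z))].$$

Telescoping the product and using (6) gives $|\mathbb E_{t+1}[\Pi-1]|\le\kappa\,\mathbb E_{t+1}[1-\bar\Pi]$. Hence

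$$\rho_{t+1}\mathbb E_t|\Delta V_{t+1}|\le\kappa\rho_{t+1}\mathbb E_t[1-\bar\Pi]+\kappa\,\bar v_t(z)\,\mathbb E_t[1-\rho_{t+1}\bar\Pi]\le2\kappa\,\mathbb E_t[1-\rho_{t+1}\bar\Pi].$$

After multiplication by $R_t$, the right side is $2\kappa\,\mathbb E_t[R_t-R_\tau]$. Along any path, the differences $R_t-R_\tau$ over successive visits to $z$ sum to at most one. Summing over the $k$ states finishes the proof. □

**Lemma D.2 (Driven variation).** *In a driven system, $\big(\sum_t\mathbb E[R_t|\Delta V_t|^{3/2}]\big)^{2/3}\le9\cdot25^w\kappa$.*

*Proof.* Since $V_{t-1}=\mathbb E_{t-1}[g'_tV_t]$,

$$|V_{t-1}|^2+\operatorname{Var}_{t-1}(g'_tV_t)\le\rho_t\,\mathbb E_{t-1}|V_t|^2.$$

Multiplying by $R_{t-1}$ and summing gives $\sum_t\mathbb E[R_{t-1}\operatorname{Var}_{t-1}(g'_tV_t)]\le1$. Let $s_t^2=\operatorname{Var}_{t-1}(V_t)\le1$. By (6),

$$\rho_t^2s_t^2\le2\operatorname{Var}_{t-1}(g'_tV_t)+2\kappa(1-\rho_t).$$

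As $\rho_ts_t^2\le\rho_t^2s_t^2+(1-\rho_t)$, we obtain $\sum_t\mathbb E[R_ts_t^2]\le5\kappa$.

Now kill the chain just before step $t$ with probability $1-\rho_t$. Let $\widetilde V_t=V_t$ while it is alive. On killing, freeze $\widetilde V$ at

$$b_t=\frac{V_{t-1}-\rho_t\mathbb E_{t-1}V_t}{1-\rho_t}.$$

If $\rho_t=1$, then $g'_t=1$ and no killing is needed. By construction $\widetilde V$ is a martingale. It is a function of time and of a finite chain with $w$ live states, whose dead states record the time and place of killing.

The numerator of $b_t$ equals

$$(\mathbb E_{t-1}g'_t-\rho_t)\,\mathbb E_{t-1}V_t+\mathbb E_{t-1}\big[(g'_t-e^{-\lambda_{A_t}})(V_t-\mathbb E_{t-1}V_t)\big].$$

Its modulus is at most $2\kappa(1-\rho_t)+\rho_t|\theta_{A_t}|s_t$. By (6), $(1-\rho_t)|b_t|^2\le8\kappa^2(1-\rho_t)+2\kappa\rho_ts_t^2$. Consequently

$$\mathbb E|\widetilde V_n-\widetilde V_0|^2\le\mathbb E|\widetilde V_n|^2\le1+8\kappa^2+10\kappa^2\le19\kappa^2.$$

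The sum in the lemma is at most $\sum_t\mathbb E|\Delta\widetilde V_t|^{3/2}$. Apply Lemma C.1 to the real and imaginary parts of $\widetilde V$, and use $2\sqrt{19}<9$. □

Let $\eta(\varepsilon)=k\varepsilon$ in the autonomous case and $\eta(\varepsilon)=25^w\varepsilon^{1/3}$ in the driven case, so that $\eta_m=\eta(m^{-1/2})$.

**Lemma D.3 (One-row replacement).** $|\Phi-\Phi'|\le C\kappa^2\,\eta(B_{a_*}|\theta_{a_*}|)$.

*Proof.* Write $\theta=\theta_{a_*}$ and $\varepsilon=B_{a_*}|\theta|$. Since $|\Phi-\Phi'|\le2$, we may assume $\varepsilon\le1$. Telescoping gives

$$\Phi-\Phi'=\sum_t\mathbb E\Big[\Big(\prod_{s<t}g_s\Big)(g_t-g'_t)(V_{t-1}+\Delta V_t)\Big].$$

Only times with $A_t=a_*$ contribute. At those times, Taylor's formula and (6) give

$$|\mathbb E_{t-1}(g_t-g'_t)|\le\rho_t\varepsilon|\theta|^2\le\kappa\varepsilon(1-\rho_t).$$

So the terms containing $V_{t-1}$ total at most $\kappa\varepsilon$.

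The other terms total at most $\sum_t\mathbb E[R_t\gamma_t|\Delta V_t|]$, where $\gamma_t=\mathbb 1\{A_t=a_*\}(|\theta\cdot\xi_t|+|\theta|^2/2)$. We have $\gamma_t\le2\varepsilon$, so Lemma D.1 settles the autonomous case. We also have $\mathbb E_{t-1}\gamma_t^3\le8\varepsilon|\theta_{A_t}|^2$, and hence $\sum_t\mathbb E[R_t\gamma_t^3]\le8\kappa\varepsilon$. Hölder's inequality and Lemma D.2 settle the driven case. □

## E NULL CALIBRATION

Fix a family $\mathcal P$ of disjoint nonempty groups of rows, each group lying within one stratum. Let $\mathcal A_0$ be their union. Define

$$P=\sum_{I\in\mathcal P}\frac{|\sum_{a\in I}M_a|^2}{\sum_{a\in I}N_a},\qquad Q=\sum_{a\in\mathcal A_0}|T_a|^2-P,\qquad\Omega_m=\prod_{a\in\mathcal A_0}\omega\Big(\frac{N_a}{mB_a^2}\Big).$$

Here $\omega$ is a fixed smooth nondecreasing function, equal to zero on $[0,1/2]$ and to one on $[1,\infty)$. Let $Q^\circ$ and $P^\circ$ be independent chi-square variables with $d(|\mathcal A_0|-|\mathcal P|)$ and $d|\mathcal P|$ degrees of freedom.

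**Proposition E.1 (Smooth test functions).** *There is an integer $p$, depending only on the table dimensions, with the following property. If $m>0$, $R\ge1$, and $f\in C^\infty(\mathbb R^2)$ vanishes when the sum of its arguments exceeds $R$, then*

$$\big|\mathbb E[\Omega_mf(Q,P)]-\mathbb E\Omega_m\,\mathbb Ef(Q^\circ,P^\circ)\big|\le CR^C\|f\|_{C^p}\,\eta_m.$$

The proof has three steps. A fourth step deduces Theorem 3.1.

### E.1 STEP 1: FUNCTIONS OF THE COUNTS

Say that a function has *cost* at most $K$ if it equals $\int e^{-\lambda\cdot N}d\mu(\lambda)$ for a complex measure with $\int\kappa^2d|\mu|\le K$. Here $\kappa$ is computed with $\theta=0$. Costs are subadditive. They are also submultiplicative, because $\kappa(\lambda+\lambda')\le\max(\kappa(\lambda),\kappa(\lambda'))$. Substituting a positive multiple of a sum of counts into a function of one variable does not increase its cost.

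A smooth $\psi$ supported in a fixed bounded interval has cost at most $C\|\psi\|_{C^4}$. Indeed, Fourier inversion of $e^x\psi(x)$ writes $\psi$ as a mixture of the functions $e^{-(1+is)x}$. Applying this to a compactly supported extension of $1-\omega$ shows that $\omega$ has finite cost.

Put $\varphi(x)=\omega(x)-\omega(x/2)$. This function is supported in $[1/2,2]$, and for $x>0$,

$$\sum_{j\ge0}\varphi(2^{-j}x)=\omega(x),\qquad\sum_{j\in\mathbb Z}\varphi(2^{-j}x)=1.$$

For an integer $\ell$, let $\psi_\ell(x)=e^{i\ell\arctan\sqrt x}-i^\ell-(1-i^\ell)e^{-x}$. Differentiation gives

$$|x^s\psi_\ell^{(s)}(x)|\le C(1+|\ell|)^4\min(x,1/x)^{1/2}\qquad(0\le s\le4).$$

So $\varphi(2^{-j}x)\psi_\ell(x)$ has cost at most $C(1+|\ell|)^42^{-|j|/2}$. Summing over $j$ shows that $e^{i\ell\arctan\sqrt x}$ has cost at most $C(1+|\ell|)^4$ on $(0,\infty)$.

### E.2 STEP 2: GAUSSIAN HYBRIDS

Let $G_a$ be standard Gaussian vectors, independent of each other and of the system. For $S\subseteq\mathcal A_0$, let $E_S$ be $\mathbb E[\Omega_mf(Q,P)]$ with $M_a$ replaced by $\sqrt{N_a}G_a$ for every $a\notin S$. Rotation invariance gives $E_\emptyset=\mathbb E\Omega_m\,\mathbb Ef(Q^\circ,P^\circ)$. By inclusion–exclusion,

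$$E_{\mathcal A_0}-E_\emptyset=\sum_{S\ne\emptyset}\Delta_S,\qquad\Delta_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}E_{S'}.$$

Fix $S\neq\emptyset$. Expand the cutoff of each $a\in S$ into dyadic pieces, indexed by $j=(j_a)_{a\in S}$ with $j_a\ge0$. For a given $j$, set

$$L_a=2^{j_a}mB_a^2,\qquad x_a=N_a/L_a,\qquad y_a=M_a/\sqrt{L_a}.$$

We integrate out the Gaussians outside $S$. A group disjoint from $S$ contributes variables whose joint law does not depend on the counts. For a group $I$ that meets $S$, put

$$L_I=\max_{a\in I\cap S}L_a,\qquad\vartheta_I=\arctan\Big(\sum_{a\in I\setminus S}N_a\Big/L_I\Big)^{1/2}.$$

If $I\not\subseteq S$, rotate its Gaussians. Their contribution to $Q+P$ becomes $|G_I|^2$ plus an independent chi-square variable, where $G_I$ is a standard Gaussian vector. The group's contribution to $P$ is

$$\frac{\big|\cos\vartheta_I\sum_{a\in I\cap S}\sqrt{L_a/L_I}\,y_a+\sin\vartheta_I\,G_I\big|^2}{\cos^2\vartheta_I\sum_{a\in I\cap S}(L_a/L_I)x_a+\sin^2\vartheta_I}.$$

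If $I\subseteq S$, the same formula holds with $\vartheta_I$ fixed at zero. When all $x_a\ge1/2$, the denominator is at least $1/2$ for every real $\vartheta_I$.

It follows that

$$F_j(x,y,\vartheta)=\prod_{a\in S}\varphi(x_a)\cdot\mathbb E_Gf(Q,P)$$

is smooth and $2\pi$-periodic in each free angle. It is supported where $x\in[1/2,2]^S$ and $|y|^2\le2R$. Its $C^p$ norm is at most $CR^C\|f\|_{C^p}$, uniformly in $j$.

### E.3 STEP 3: SUMMING OVER SCALES

Fourier inversion of $e^{\sum x_a}F_j$ gives

$$F_j=\sum_\ell\int\widehat F_j(s,v,\ell)\,\exp\Big(\sum_{a\in S}\big(iv_a\cdot y_a-(1+is_a)x_a\big)\Big)\,e^{i\ell\cdot\vartheta}\,ds\,dv,$$

where $|\widehat F_j|\le CR^C\|f\|_{C^p}(1+|s|+|v|+|\ell|)^{-p}$.

By Step 1, the product of $e^{i\ell\cdot\vartheta}$ and the cutoffs outside $S$ has cost at most $C(1+|\ell|)^C$ as a function of the counts outside $S$. The $j$th piece is therefore a mixture of the exponentials of Appendix D. For $a\in S$ their parameters are $\theta_a=v_a/\sqrt{L_a}$ and $\lambda_a=(1+is_a)/L_a$. These rows contribute at most $1+|s|+|v|^2$ to $\kappa$.

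Passing to the hybrid $S'$ replaces $(\theta_a,\lambda_a)$ by $(0,\lambda_a+|\theta_a|^2/2)$ for $a\in S\setminus S'$. This does not increase $\kappa$.

Choose $a_*\in S$ with the largest $j_a$, and pair the sets $S'$ that differ only in $a_*$. Lemma D.3 applies to each pair, with

$$\eta(B_{a_*}|\theta_{a_*}|)=\eta\big(|v_{a_*}|(2^{j_{a_*}}m)^{-1/2}\big)\le(1+|v|)\,2^{-\max_aj_a/6}\,\eta_m.$$

For $p$ large enough, the integral over $(s,v)$ and the sum over $\ell$ converge. So the $j$th piece contributes at most $CR^C\|f\|_{C^p}2^{-\max_aj_a/6}\eta_m$ to $|\Delta_S|$. This is summable over all $j$, which proves Proposition E.1. □

### E.4 STEP 4: PROOF OF THEOREM 3.1

Take the groups to be the strata. We may assume that $\eta_m$ is small. Note that $\eta_m\ge m^{-1/2}$.

Let $N_{ub}=N_u\widehat q^{\,u}_b$. As a process in time, $2^{N_{ub}}e^{-q^u_bN_u}$ is a supermartingale. Hence

$$\mathbb P(N_{ub}\ge m,\ \widehat q^{\,u}_b>4q^u_b)\le e^{-(\log2-1/4)m}.$$

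Outside an event of probability at most $C\eta_m$, the event $\mathcal E_m$ therefore implies $\Omega_{m/4}=1$.

Put $R=\eta_m^{-2\gamma}$ for a small $\gamma>0$. If $\Omega_{m/4}>0$ and $Q+P\le R$, then (2) gives $|\widehat q^{\,u}_b/q^u_b-1|\le\sqrt{8R/m}$. By (3),

$$|\chi_n^2-Q|\le CR^{3/2}m^{-1/2}\le1/R.$$

Choose a smooth $0\le f\le1$ with $\|f\|_{C^p}\le CR^p$ that is supported in $\{Q\le x-1/R,\ Q+P\le R\}$ and equals one on $\{Q\le x-2/R,\ Q+P\le R/2\}$. Proposition E.1 yields

$$\mathbb P(\chi_n^2>x,\mathcal E_m)\le\mathbb E[\Omega_{m/4}(1-f)]+C\eta_m\le\mathbb P(\chi^2_\nu>x)+CR^{-1/2}+CR^C\eta_m.$$

For small enough $\gamma$, the error is at most $C\eta_m^\gamma$. The second inequality follows in the same way, with $f$ supported in $\{Q\ge x+2/R,\ Q+P\le R\}$. □

## F UPPER BOUNDS ON THE CRITICAL VALUE

Theorem 3.1 gives the upper bounds in parts 1 and 4 of Theorem 3.2, since $25^6<2^{28}$. IID sampling with $n\to\infty$ gives the matching lower bounds.

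For part 3, put $\Lambda=k^2/(m+1)$, $h=\log\log\Lambda$ and $n_+=k^2\Lambda$. For part 5, put $h=\log w$ and $n_+=2^{28w}$. In both cases $\eta_{q_0n_+}\to0$ and $\log(n_+/(m+1))=O(e^h)$.

Fix $\epsilon\in(0,1)$ and work on $\mathcal E_m$, where every $N_a\ge m$. All estimates below are uniform over the system and over $n$.

**Large counts.** Apply Proposition E.1 to the single group $\{a\}$, with $q_0n_+$ in place of $m$. For each fixed $R\ge1$,

$$\mathbb P(N_a\ge n_+,\ |T_a|^2>R)\le\mathbb P(\chi^2_d>R/2)+o(1).$$

Thus $|T_a|^2\mathbb 1\{N_a\ge n_+\}=O_p(1)$. This is the only step that uses finite memory.

**Small counts.** The successive responses in a row form an initial segment of an IID sequence. Hoeffding's inequality and a union bound give $|T_a|^2\mathbb 1\{N_a\le h^2\}=O_p(\log h)$.

**Moderate counts.** Put $x=2(1+\epsilon)^4h$. Call a set $I$ of one or two rows *admissible* if its counts lie in $[\max(m,h^2),n_+]$ and are within a factor $\epsilon^{-2}$ of each other. We claim that, with probability tending to one, every admissible set satisfies

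$$\sum_{a\in I}|T_a|^2\le x.\tag{7}$$

Round each count up to a power $n_a$ of $1+\epsilon$. There are $O_\epsilon(e^h)$ possible rounded tuples. Fix a finite set of unit vectors $e$ with $\max_ee\cdot z\ge|z|/(1+\epsilon)$ for all $z$. Put $y=\sqrt{2(1+\epsilon)h}$. If (7) fails, then for some tuple and some $e$,

$$\sum_{a\in I}e_a\cdot M_a/\sqrt{n_a}>y,\qquad N_a\le n_a\quad(a\in I).$$

Use the exponential martingale with parameters $\theta_a=ye_a/\sqrt{n_a}$. These tend to zero, so the log moment generating function of one step is $(1+o(1))|\theta_a|^2/2$. The displayed event thus has probability at most $e^{-(1-o(1))y^2/2}$. A union bound proves the claim.

**Combining the rows.** With probability tending to one, every row satisfies $|T_a|^2\le x$, and rows with counts outside $[h^2,n_+]$ satisfy $|T_a|^2\le\epsilon h$. In a stratum $u$, let $a_1,a_2$ have the two largest counts, in that order.

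If $N_{a_2}\ge\epsilon^2N_{a_1}$, then either the pair is admissible or one of its rows contributes at most $\epsilon h$. Hence

$$Q_u\le\sum_{a\in u}|T_a|^2\le(r-1)x+\epsilon h.$$

Otherwise take $\mu=M_{a_1}/N_{a_1}$ in (3), which gives

$$Q_u\le\sum_{a\ne a_1}\big(|T_a|+\epsilon|T_{a_1}|\big)^2\le(r-1)(1+\epsilon)^2x.$$

If $N_u<\sqrt h$, the stratum's Pearson statistic is at most $cN_u=o(h)$. If $N_u\ge\sqrt h$, Hoeffding's inequality summed over all sample sizes at least $\sqrt h$ gives $\widehat q^{\,u}_b/q^u_b=1+o_p(1)$. The stratum's statistic is then $(1+o_p(1))Q_u$. Summing over strata and letting $\epsilon\downarrow0$ proves the upper bounds in parts 3 and 5. □

## G MATCHING LOWER BOUNDS

Take every $q^u$ uniform. Each construction first samples some *special* rows according to a stopping rule. It then chooses uniformly among the remaining rows forever. Every stratum keeps at least one remaining row.

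We first let $n\to\infty$ with the system fixed. Then $\widehat q^{\,u}\to q^u$, so a special row contributes $|T_a|^2$ to the statistic and has fitted counts $N_a/c$. By the classical theorem for IID data, the remaining rows contribute an independent chi-square variable with the remaining degrees of freedom. Their fitted counts diverge.

In a special row, let $S$ be the running sum of $\mathbb 1\{Y=1\}-\mathbb 1\{Y=2\}$. Its steps have variance $\sigma^2=2/c$, and we may take $S/\sigma$ as the first coordinate of $M_a$.

An *$\ell$-step* samples the row until $S$ has moved by $\pm\ell$. By symmetry, its sign is fair and independent of its duration. The duration has mean $\ell^2/\sigma^2$ and variance $O(\ell^4)$. An autonomous system performs an $\ell$-step with $2\ell-1$ states.

### G.1 COUNTS OF ORDER $k^2$

Use one special row. Fix a small $\epsilon>0$ and put $\ell=\lfloor k/8\rfloor$. First sample the row during $\ell$ consecutive geometric holding periods, each of mean $\ell/(\sigma\epsilon)^2$ and independent of the responses. Then perform one $\ell$-step. For large $k$ the system has fewer than $k$ states.

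The first phase lasts $(1+o_p(1))\ell^2/(\sigma\epsilon)^2$ steps. If $m=O(k^2)$, then $\mathbb P(\mathcal E_m)\to1$ for small enough $\epsilon$. By Donsker's theorem, the statistic converges as $k\to\infty$ to

$$\frac{(G+W_\tau)^2}{1+\tau}+\chi^2_{\nu-1}.\tag{8}$$

Here $G$ is standard normal, $W$ is a Brownian motion, and $\tau$ is its exit time from $(-\epsilon,\epsilon)$. The objects $G$, $W$ and $\chi^2_{\nu-1}$ are independent.

Put $F(y)=\mathbb P(y^2+\chi^2_{\nu-1}>x_\alpha)$ and $\Psi(\mu,s)=\mathbb EF(\mu+\sqrt sG)$. The function $\Psi$ is even in $\mu$. Since $F$ is a nonconstant nondecreasing function of $y^2$,

$$A:=\Psi_{\mu\mu}(0,1)=\mathbb E[F(G)(G^2-1)]>0.$$

Let $f(b,t)=\Psi(\mu,1/(1+t))$ with $\mu=b/\sqrt{1+t}$. Using $\Psi_s=\Psi_{\mu\mu}/2$, we get

$$f_t+\tfrac12f_{bb}=\frac1{2(1+t)}\Big(\frac t{1+t}\Psi_{\mu\mu}-\mu\Psi_\mu\Big)=\frac A2(t-b^2)+O(t^2+b^4).$$

The expansion holds uniformly for $|b|\le1$ and $t\ge0$, because the middle expression is bounded there.

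We have $f(0,0)=\alpha$, $\mathbb E\tau^2=5\epsilon^4/3$ and $\mathbb E\int_0^\tau W_t^2dt=\epsilon^4/6$. By Dynkin's formula, (8) exceeds $x_\alpha$ with probability

$$\mathbb Ef(W_\tau,\tau)=\alpha+A\epsilon^4/3+O(\epsilon^6).$$

This is greater than $\alpha$ for small $\epsilon$, and the same is then true at some threshold above $x_\alpha$. This proves part 2. □

### G.2 SEARCHING OVER SCALES

Use $r-1$ special rows in each stratum, one after another. Fix $\epsilon\in(0,1)$ and a large power of two $\Gamma$. Let $\ell_1$ be the least power of two that is at least $\sqrt{m+1}$. For a number of stages $H\to\infty$, put

$$\ell_j=\ell_1\Gamma^{j-1},\qquad J=\lceil\log H\rceil^4,\qquad y=\sqrt{(2-\epsilon)\log H}.$$

Stage $j$ performs $J$ successive $\ell_j$-steps. It *succeeds* if the sum of their signs has absolute value at least $y\sqrt J$. The row stops at the first success, or after stage $H$.

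Since $y=o(J^{1/6})$, Cramér's moderate deviation theorem gives a success probability asymptotic to $\mathbb P(|G|\ge y)=H^{-1+\epsilon/2+o(1)}$. So some stage succeeds with probability tending to one. If the first success occurs at stage $j$, then

$$|S|\ge y\sqrt J\,\ell_j\Big(1-\frac1{\Gamma-1}\Big),\qquad N_a=(1+o_p(1))\frac J{\sigma^2}\sum_{i\le j}\ell_i^2.$$

The second statement follows from Chebyshev's inequality, because durations are independent of signs. For large $\Gamma$, with probability tending to one,

$$|T_a|^2\ge\frac{S^2}{\sigma^2N_a}\ge(2-2\epsilon)\log H,\qquad N_a>2cm.$$

Hence, with probability tending to one, $\mathcal E_m$ holds and the limiting statistic is at least $D(2-2\epsilon)\log H$. It remains to see how large $H$ can be.

**Autonomous implementation.** Store the row, the stage, the number of completed steps, their sign sum and the position within the current step. This takes $O(J^2\ell_H)$ states. Choose $H=\lfloor\log\Lambda/(4\log\Gamma)\rfloor$, where $\Lambda=k^2/(m+1)$. Then $\ell_H\le2k\Lambda^{-1/4}$, so the number of states is $o(k)$. Since $\log H\sim\log\log\Lambda$, part 3 follows.

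**Driven implementation.** Here the system can *wait*, by sampling a non-special row and ignoring the response.

**Lemma G.1 (Long walks in small width).** *For every $i\ge0$ and $\varepsilon>0$, there is a driven routine of deterministic duration and width $4i+3$ that performs a $2^i$-step and records its sign, except with probability at most $\varepsilon$.*

*Proof.* For $i=0$, use a running state and two waiting states that record the sign, and allow enough time.

A $2^{i+1}$-step is a walk made of $2^i$-steps on $\{-2,\dots,2\}$, stopped at $\pm2$. Divide time into rounds of three slots, labeled $-1,0,1$. In slot $z$, a system at position $z$ runs the $2^i$-step routine and moves accordingly. A system at any other position waits.

The routine need not store $z$, because the time determines it. The width therefore increases by only four. First choose enough rounds for the ideal walk to finish with probability at least $1-\varepsilon/2$. Then make the total failure probability of the inner calls at most $\varepsilon/2$. □

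In the full construction, the time determines the row, the stage and the step number. Give each of the at most $2J+1$ values of the sign sum its own slot, as in the lemma. One further waiting state records that the row has stopped. This reproduces the ideal construction with arbitrarily small error probability, in width at most

$$4\log_2\ell_H+2J+O(1).$$

If $m\le2^{w/4}$, take $H=\lfloor w/(16\log_2\Gamma)\rfloor$. The width is then at most $3w/4+o(w)$, and $\log H\sim\log w$. This proves part 5 and completes the proof of Theorem 3.2. □
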